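# Minimum-Norm Interpolation in Weighted Variation Spaces: Sharp Bounds Beyond the Fill Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of a node set, beyond its fill distance, govern minimum-norm interpolation in the weighted ReLU$^s$ variation space on the unit ball of $\mathbb R^d$, $d\ge2$. We measure the ellipsoids that contain no node, using a normalization adapted to the boundary. Let $h$ be the largest value of their shortest semi-axis, and $A$ the largest value of the product of their two shortest semi-axes. For every node set, the squared worst-case $L_2$ error is at most a constant multiple of
$$\min\bigl\{A^{s+1},\ h^{2s+1}(A/h)^{1/(s+1)}\bigr\}.$$
This bound is sharp throughout the admissible range $h^2\le A\le h$, and products of three or more semi-axes cannot improve it. As an application, we construct deterministic nodes on which minimum-norm interpolation converges faster than every linear method. Their rate is optimal for $d>2s+2$, and optimal up to logarithms for $d=2$ and $d=2s+2$.

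## 1 Introduction

An overparameterized neural network can fit its training data in many ways. A common model for the choice made in training is that it selects a fit of small norm [3]. Given a normed function space $\mathcal F$, a target $f\in\mathcal F$, and a finite node set $X$, this leads to the problem
$$\min\{\|g\|_{\mathcal F}: g|_X=f|_X\}.\tag{1.1}$$
We consider two questions about the role of the nodes:

- *Geometric problem:* Which properties of $X$ control the error of the solutions of (1.1)?
- *Design problem:* How can $n$ nodes be placed so that this error is small?

For Sobolev spaces, the answers involve only empty balls. Sampling inequalities bound the error by a power of the fill distance $h_X=\sup_x\operatorname{dist}(x,X)$ [11]. More precisely, a norm of $\operatorname{dist}(\cdot,X)$ determines the worst-case error up to constants [8]. In particular, all quasi-uniform sets of the same size perform equally well.

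For shallow networks, DeVore, Nowak, Parhi, and Siegel [6] introduced weighted variation spaces, whose approximation properties are studied further in [15]. Li, Shi, and Zhou [9] analyzed (1.1) in the weighted ReLU$^s$ space $\mathcal V_s$ on the ball. They proved the $L_2$ error bound $O(h_X^{(2s+1)/4})$ and showed that it is attained when the nodes keep a distance of order $h_X$ from the boundary. They left open sharp bounds that reflect the geometry of general node sets. Recovery from quasi-uniform samples with prescribed hidden parameters is treated in [10]. Recovery of convex functions, which is related to the case $s=1$, is studied in [4].

In this paper, we replace empty balls by empty ellipsoids. Section 2 associates with $X$ numbers $\Delta_1(X),\dots,\Delta_d(X)$, where $\Delta_k$ is the largest normalized product of the $k$ shortest semi-axes of an empty ellipsoid. Let $\mathcal R_s(X)$ denote the worst-case error, in the form (2.2), and put
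$$\Psi(h,A):=\min\bigl\{A^{s+1},\ h^{2s+1}(A/h)^{1/(s+1)}\bigr\}.\tag{1.2}$$
This function increases in both variables. We prove the following for all $d\ge2$ and $s\ge1$.

1. Every finite node set satisfies $\mathcal R_s(X)^2\lesssim\Psi(\Delta_1(X),\Delta_2(X))$. This contains the direct theorem of [9].
2. The estimate is sharp for every admissible pair $(\Delta_1,\Delta_2)$, even when $\Delta_3,\dots,\Delta_d$ are as small as that pair allows.
3. There are deterministic sets of $n$ nodes with error $O(n^{-\min\{(s+1)/d,\,(2s+1)/(2d-2)\}})$, with a logarithmic loss only for $d=2$ and $d=2s+2$. The fill distance estimate gives at best $n^{-(2s+1)/(4d)}$.

The main step counts pairs of hyperplanes near a point where the error is large. It is inspired by the vertex count in the packing lemma of Chazelle and Welzl [5]. For $s=1$ and $d=2$, it is also akin to Alexandrov's estimate for convex functions [7]. Our node sets adapt the unions of rectangular grids used by Bambah and Woods [1].

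Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries

Throughout, $d\ge2$ and $s\ge1$ are integers, and all constants depend only on them. We write $\mathbb B$ for the open unit ball and $\Pi_s$ for the polynomials of degree at most $s$.

### 2.1 Weighted variation spaces

For $\theta=(\xi,t)\in\mathbb S^{d-1}\times[-1,1]$, set
$$\psi_\theta(x)=\frac{(\xi\cdot x-t)_+^s}{w_s(t)},\qquad w_s(t)=(1-t)^{(d+2s)/4},$$
with $\psi_\theta=0$ when $t=1$. The space $\mathcal V_s$ consists of the functions $u=\int\psi_\theta\,d\mu(\theta)$, where $\mu$ is a finite signed measure. Its norm is the infimum of the total variation $\|\mu\|$ over such representations. By [9, Appendix A], the integral defines a continuous function on $\mathbb B$, and
$$\|\psi_\theta\|_{L_2(\mathbb B)}\asymp(1-t)^{(2s+1)/4}.\tag{2.1}$$
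In particular, $\mathcal V_s$ embeds in $L_2(\mathbb B)$. The next two estimates go back to [12] and [2], respectively.

**Lemma 2.1.** *(a) If $g$ is smooth and supported in $[-1,1]^d$, $L$ is a linear map, and $c\in\mathbb R^d$, then*
$$\|g(L(\cdot-c))\|_{\mathcal V_s}\lesssim(1+\|L\|)^s\|g\|_{C^{s+d+2}}.$$
*(b) Every Schwartz function satisfies $\|f\|_{\mathcal V_s}\lesssim\int(1+|\omega|)^{s+1}|\hat f(\omega)|\,d\omega$.*

### 2.2 Worst-case interpolation error

For a finite set $X\subset\mathbb B$, define, as in [9],
$$\mathcal R_s(X):=\sup\{\|u\|_{L_2(\mathbb B)}:\|u\|_{\mathcal V_s}\le1,\ u|_X=0\}.\tag{2.2}$$
If $\mathscr I_Xf$ is any solution of (1.1) with $\mathcal F=\mathcal V_s$, then
$$\mathcal R_s(X)\le\sup_{\|f\|_{\mathcal V_s}\le1}\|f-\mathscr I_Xf\|_{L_2(\mathbb B)}\le2\mathcal R_s(X).$$
Indeed, zero data give the zero interpolant, while $f-\mathscr I_Xf$ vanishes on $X$ and has norm at most $2\|f\|_{\mathcal V_s}$.

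### 2.3 Empty ellipsoids

Ellipsoids are open, and their semi-axes are denoted by $a_1(E)\le\dots\le a_d(E)$. By the min-max principle, each $a_j$ is monotone under inclusion. An ellipsoid is *empty* if it lies in $\mathbb B\setminus X$.

For $c\in\mathbb B$, let
$$\gamma_c=\sqrt{1-|c|^2},\qquad T_c=\gamma_c(I-cc^{\mathsf T})^{1/2}.$$
Thus $T_c$ scales the radial direction by $\gamma_c^2$ and the tangential directions by $\gamma_c$. If $E\subset\mathbb B$ has center $c$, put $\gamma(E)=\gamma_c$ and $\alpha_j(E)=a_j(T_c^{-1}E)$. These are the semi-axes in the Beltrami–Klein metric at $c$. Define
$$\Delta_k(X):=\sup_{E\text{ empty}}\gamma(E)\,\alpha_1(E)\cdots\alpha_k(E),\qquad1\le k\le d.\tag{2.3}$$
For centers in $\frac12\mathbb B$, the product in (2.3) is comparable to $a_1(E)\cdots a_k(E)$.

**Lemma 2.2.** *(a) Every ellipsoid $E\subset\mathbb B$ satisfies $\alpha_d(E)\le1$ and $\gamma(E)\alpha_1(E)\le\sqrt{a_1(E)}$.*

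*(b) If $x\in c+\frac14T_c\mathbb B$, then $x\in\mathbb B$ and*
$$\tfrac12\gamma_c^2\le\gamma_x^2\le\tfrac32\gamma_c^2,\qquad\tfrac12T_c\mathbb B\subset T_x\mathbb B\subset\tfrac32T_c\mathbb B.$$

*(c) Every node set satisfies*
$$\Delta_1^2\le\Delta_2\le\Delta_1\le\min\{1,\sqrt{h_X}\},\qquad\Delta_k\ge\Delta_1(\Delta_2/\Delta_1)^{k-1}.$$

## 3 Main Results

### 3.1 The Geometric Direct Theorem and Its Sharpness

The first result needs no assumption on the density or separation of the nodes.

**Theorem 3.1.** *Every finite set $X\subset\mathbb B$ satisfies*
$$\mathcal R_s(X)^2\lesssim\Psi(\Delta_1(X),\Delta_2(X)).\tag{3.1}$$
*Moreover,*
$$\mathcal R_s(X)^2\lesssim\sup_{E\text{ empty}}\gamma(E)^{2s+1}\bigl(\alpha_1(E)\alpha_2(E)\bigr)^{s+1}.\tag{3.2}$$

**Remark 3.1.** By Lemma 2.2(c), estimate (3.1) implies
$$\mathcal R_s(X)\lesssim\Delta_1^{s+1/2}\le h_X^{(2s+1)/4},$$
which recovers [9, Theorem 3.1]. If $\Delta_2\asymp\Delta_1^2$, it gains half an order and gives $\mathcal R_s(X)\lesssim\Delta_1^{s+1}$.

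The next theorem shows that $\Psi$ is the correct function.

**Theorem 3.2.** *For all $0<h^2\le A\le h\le1$, there is a finite set $X\subset\mathbb B$ such that*
$$\Delta_k(X)\le h(A/h)^{k-1}\quad(1\le k\le d),\qquad\mathcal R_s(X)^2\gtrsim\Psi(h,A).$$
*Consequently,*
$$\sup\{\mathcal R_s(X)^2:\Delta_1(X)\le h,\ \Delta_2(X)\le A\}\asymp\Psi(h,A).$$

The two branches of $\Psi$ meet at $A=h^{2-1/(s+2)}$. By Lemma 2.2(c), the bounds on $\Delta_3,\dots,\Delta_d$ are the smallest ones compatible with $\Delta_1=h$ and $\Delta_2=A$. Hence, up to constants, (3.1) is the best bound by a nondecreasing function of $\Delta_1,\dots,\Delta_d$.

**Remark 3.2.** A bump in a single empty ellipsoid gives, by Lemma 2.1(a),
$$\mathcal R_s(X)^2\gtrsim a_1(E)^{2s}|E|.\tag{3.3}$$
For the sets in Theorem 3.2, the right side is $O(h^{2s}A)$. If $A=h^\beta$ with $1<\beta<2$, this is smaller than $\Psi(h,A)$ by a power of $h$. The functions that attain $\Psi$ in our proof extend across many holes at once.

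**Remark 3.3.** Theorem 3.1 also identifies the cause of slow convergence. If $\mathcal R_s(X)\gtrsim\Delta_1^{s+1/2}$, then $\Delta_2\gtrsim\Delta_1$. There is therefore an empty plate, that is, an empty ellipsoid with $\gamma\alpha_1\asymp\Delta_1$ and $\alpha_2\asymp1$. Conversely, by (3.3), such a plate centered in $\frac12\mathbb B$ forces $\mathcal R_s(X)\asymp\Delta_1^{s+1/2}$.

### 3.2 The Design Problem

Estimate (3.2) can be checked directly for unions of rectangular grids.

**Corollary 3.1.** *For every $n\ge2$, the construction in Appendix D gives a set $X$ of at most $n$ nodes with*
$$\mathcal R_s(X)\lesssim\begin{cases}(n^{-1}\log n)^{(s+1)/d},&d=2\text{ or }d=2s+2,\\ n^{-(s+1)/d},&2<d<2s+2,\\ n^{-(2s+1)/(2d-2)},&d>2s+2.\end{cases}$$
*Every set $X$ of at most $n$ nodes satisfies*
$$\mathcal R_s(X)\gtrsim n^{-1/2-s/d}+n^{-(2s+1)/(2d-2)}.$$

The two bounds match for $d>2s+2$, and match up to logarithms for $d=2$ and $d=2s+2$. For ReLU networks, this covers every dimension $d\ge2$ except $d=3$.

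**Remark 3.4.** The Kolmogorov $n$-width in $L_2(\mathbb B)$ of the unit ball of the unweighted variation space is $\gtrsim n^{-(2s+1)/(2d)}$ [13]. That space embeds in $\mathcal V_s$. Thus, in every dimension $d\ge2$, the rate above is faster than that of any linear method of rank $n$.

## 4 Discussion and Conclusion

The two shortest axes of the empty ellipsoids give a sharp $L_2$ error bound in every dimension. The fill distance detects only the shortest axis, which is why it misses a possible gain of half an order.

Our sharpness statement concerns the class of node sets with given values of $\Delta_1,\dots,\Delta_d$. It is not a two-sided formula for each individual set. Remark 3.2 shows that such a formula would have to account for interactions between holes.

Corollary 3.1 leaves a gap for $2<d<2s+2$, where the interior holes prevent (3.2) from giving a better rate. For $d=2$, removing the logarithm by means of (3.2) would require $O(n)$ points meeting every convex subset of a disk of area $1/n$. The existence of such points is the Danzer–Rogers problem; see [14].

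## Appendix

Appendix A collects auxiliary estimates. Appendix B contains the main argument, in local form. Appendix C proves the two theorems, Appendix D constructs the nodes, and Appendix E lists the notation.

### A Auxiliary Results

**Proof of Lemma 2.1.** We have $(\xi\cdot x-t)^s=(\xi\cdot x-t)_+^s+(-1)^s(t-\xi\cdot x)_+^s$. For $s+1$ distinct values of $t\in(-1,1)$, these functions span the polynomials of degree at most $s$ in $\xi\cdot x$. Since $w_s$ is bounded, Taylor's formula gives
$$\|\Gamma(\xi\cdot x)\|_{\mathcal V_s}\lesssim\sum_{j\le s}|\Gamma^{(j)}(-1)|+\int_{-1}^1|\Gamma^{(s+1)}|.\tag{A.1}$$
Applying this to plane waves proves (b).

For (a), normalize $\|g\|_{C^{s+d+2}}=1$. Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}G_\xi(\xi\cdot x)\,d\xi,\qquad G_\xi(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat g(r\xi)|r|^{d-1}e^{irt}\,dr.$$
The derivatives of $G_\xi$ up to order $s+1$ are uniformly bounded. The functions $r^{s+1}|r|^{d-1}\hat g(r\xi)$ are bounded in $H^1(\mathbb R)$, so $\|G_\xi^{(s+1)}\|_{L_1(\mathbb R)}\lesssim1$. By (A.1), the ridge function $G_\xi(L^{\mathsf T}\xi\cdot(x-c))$ has norm $\lesssim(1+\|L\|)^s$. Integrate over $\xi$. ∎

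**Proof of Lemma 2.2.** (a) Let $c$ be the center of $E$ and $v\in E-c$. From $|c\pm v|<1$ we get $|v|^2+2|c\cdot v|<\gamma_c^2$. Hence
$$|T_c^{-1}v|^2=\gamma_c^{-2}|v|^2+\gamma_c^{-4}(c\cdot v)^2<1,$$
so $\alpha_d\le1$. Since $\|T_c^{-1}\|=\gamma_c^{-2}$, we also have $\gamma_c^2\alpha_1^2\le\gamma_c^2\alpha_1\le a_1$.

(b) For a unit vector $\xi$, put $q=\sqrt{1-(\xi\cdot c)^2}$. Then
$$|T_c\xi|=\gamma_cq\le q^2.\tag{A.2}$$
Thus $|\xi\cdot(x-c)|<q^2/4$. It follows that $|\xi\cdot x|<1$ and $\frac12q^2\le1-(\xi\cdot x)^2\le\frac32q^2$. Minimizing over $\xi$ compares $\gamma_x$ with $\gamma_c$. Then (A.2) compares the support functions of $T_x\mathbb B$ and $T_c\mathbb B$.

(c) The first chain follows from (a), $\gamma\le1$, and $a_1(E)\le h_X$. For the last inequality, with $k\ge2$, use $\alpha_j\ge\alpha_2\ge\gamma\alpha_1\alpha_2/\Delta_1$ for $j\ge2$, and let $\gamma\alpha_1\alpha_2$ tend to $\Delta_2$. ∎

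The next two lemmas will transfer a local estimate to the whole ball.

**Lemma A.1.** *For $0<\delta\le1/(2s+2)$ and $u\in\mathcal V_s$,*
$$\|u\|_{L_2(\mathbb B)}\lesssim\|u\|_{L_2((1-\delta)\mathbb B)}+\delta^{(2s+1)/4}\|u\|_{\mathcal V_s}.$$

**Proof.** Let $Qu(x)=\sum_{j=0}^{s+1}(-1)^j\binom{s+1}ju((1-j\delta)x)$. The terms with $j\ge1$ are controlled by the norm on $(1-\delta)\mathbb B$. It therefore suffices to prove $\|Q\psi_\theta\|_{L_2}^2\lesssim\delta^{(2s+1)/2}$.

We have $Q\psi_\theta(x)=0$ unless the numbers $(1-j\delta)\xi\cdot x-t$ change sign. In that case all of them have modulus at most $(s+1)\delta$. For $t<0$, this gives $\|Q\psi_\theta\|_{L_2}^2\lesssim\delta^{2s+1}$.

For $t\ge0$, put $m=\min\{\delta,1-t\}$. The support lies in $\{0\le\xi\cdot x-t\lesssim m\}$ and has volume $\lesssim m(1-t)^{(d-1)/2}$. There $|Q\psi_\theta|\lesssim m^s/w_s(t)$, so
$$\|Q\psi_\theta\|_{L_2}^2\lesssim m^{2s+1}(1-t)^{-(2s+1)/2}\le\delta^{(2s+1)/2}.\qquad∎$$

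**Lemma A.2.** *Let $m(c,\theta)=|T_c\xi|^s/w_s(t)$ if $|\xi\cdot c-t|<\frac14|T_c\xi|$, and $m(c,\theta)=0$ otherwise. Then, uniformly in $\theta$,*
$$\int_{\mathbb B}\gamma_c^{-2s-1}m(c,\theta)^2\,dc\lesssim1.$$

**Proof.** Put $r=\sqrt{1-t^2}$, and let $q$ be as in (A.2). Where $m\ne0$, we have $|\xi\cdot c-t|<q^2/4$, so $q\asymp r$. Since $w_s(t)^2\gtrsim r^{d+2s}$, the integrand is $\lesssim r^{-d}\gamma_c^{-1}$.

Each slice $\{\xi\cdot c=\text{const}\}$ is a $(d-1)$-ball of radius $q$, and the integral of $\gamma_c^{-1}$ over it is $Cq^{d-2}$. The relevant slices fill an interval of length $O(r^2)$. The total is $\lesssim r^{-d}r^{d-2}r^2=1$. ∎

### B A Local Sampling Inequality

In this appendix, $Y\subset4\mathbb B$ is finite, and
$$h=\sup_Ea_1(E),\qquad A=\sup_Ea_1(E)a_2(E),\tag{B.1}$$
where $E$ ranges over the ellipsoids in $4\mathbb B\setminus Y$. Thus $0<h^2\le A\le4h$. Write $\ell_\theta(x)=\xi\cdot x-t$.

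**Proposition B.1.** *There is $h_0>0$ with the following property. Let $h\le h_0$, and let*
$$u=P+\int(\ell_\theta)_+^s\,d\nu(\theta),$$
*where $P\in\Pi_s$ and $\nu$ is a finite signed measure on $\mathbb S^{d-1}\times[-4,4]$. If $u|_Y=0$, then*
$$\|u\|_{L_2(\mathbb B)}^2\lesssim\Psi(h,A)\|\nu\|^2.$$

The nodes enter only through the following observation.

**Lemma B.1.** *Let $K\subset4\mathbb B$ be convex with nonempty interior, and let $\tau\ge0$. Suppose that a function $U$ and some $p\in\Pi_s$ satisfy*
$$|U|\le\tau\text{ on }Y\cap K,\qquad|U-p|\le\tau\text{ on }K,\qquad\sup_K|U|>5\tau.$$
*Then every ellipsoid $E\subset K-K$ satisfies $a_1(E)\le C_1h$ and $a_1(E)a_2(E)\le C_1A$.*

**Proof.** Put $N=\sup_K|p|$. Then $N>4\tau$, so $|p|<N/2$ on $Y\cap K$. Choose $x_0\in K$ with $|p(x_0)|\ge3N/4$.

By John's theorem, there are affine coordinates in which $\mathbb B\subset K\subset d\overline{\mathbb B}$. In these coordinates, equivalence of norms on $\Pi_s$ gives $|\nabla p|\lesssim N$ on $K$. Hence $|p|\ge N/2$ on $x_0+\eta(K-x_0)$ for a constant $\eta\in(0,1)$.

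This set misses $Y$ and contains a translate of $\eta E_0$, where $E_0$ is the John ellipsoid of $K$ translated to the origin. Since $K-K\subset2d\overline{E_0}$, the claim follows from (B.1). ∎

**Proof of Proposition B.1.** By homogeneity, it suffices to prove $\|u\|_{L_2(\mathbb B)}^2\lesssim\Psi(h,A)$ when $\|\nu\|\le1$. Set $\rho_0=1/(s+3)$. We will show that
$$\|u\|_{L_2(\mathbb B)}^2\lesssim\frac{h^{2s+2}}\rho+A\min\{A,h\rho\}^s\qquad(h\le\rho\le\rho_0).\tag{B.2}$$
The choice $\rho=\rho_0$ gives the first branch of $\Psi$. The choice $\rho=h(4h/A)^{1/(s+1)}$ gives the second. It lies in $[h,2\sqrt h]$ and is therefore allowed when $h_0$ is small.

*Step 1: bounds from the fill distance.* For $x\in3\mathbb B$, let $K=B(x,C_1h)$, which lies in $4\mathbb B$ for small $h_0$. Atoms with $|\ell_\theta(x)|\ge C_1h$ are polynomials on $K$, and the others are $O(h^s)$ there. The conclusion of Lemma B.1 fails for $K$, because $K-K$ has radius $2C_1h$. Consequently,
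$$|u(x)|\lesssim h^s\,|\nu|\{\theta:|\ell_\theta(x)|<C_1h\}.$$
Integrating, we obtain for every ball $B\subset3\mathbb B$ of radius $r$
$$\sup_{3\mathbb B}|u|\lesssim h^s,\qquad\frac1{|B|}\int_B|u|\lesssim\frac{h^{s+1}}r.\tag{B.3}$$

*Step 2: localizing the atoms.* By (B.3), the average over $v\in\rho\mathbb B$ of
$$\sum_{j=0}^{s+1}(-1)^j\binom{s+1}ju(x+jv)$$
differs from $u(x)$ by $O(h^{s+1}/\rho)$ on $2\mathbb B$. This difference operator annihilates $P$.

Mollify $\nu$ to obtain a compactly supported measure $\nu'$ with $\|\nu'\|\le1$ that is absolutely continuous with respect to $d\xi\,dt$. By uniform continuity of the atoms, the resulting change in $u$ can be made arbitrarily small on $3\mathbb B$. Let $\pi$ be the product of $\nu'$ and the uniform probability measure on $\rho\mathbb B$. For $\omega=(\theta,v)$, set
$$\ell_{\omega,j}(x)=\ell_\theta(x+jv),\qquad\beta_\omega=\sum_{j=0}^{s+1}(-1)^j\binom{s+1}j(\ell_{\omega,j})_+^s,\qquad U=\int\beta_\omega\,d\pi.$$
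Then, on $2\mathbb B$,
$$|U-u|\le\tau_0:=Ch^{s+1}/\rho,\qquad|U|\lesssim h^s.\tag{B.4}$$
Let $H_{\omega,j}=\{\ell_{\omega,j}=0\}$. The function $\beta_\omega$ vanishes outside the closed slab $\Sigma_\omega$ between $H_{\omega,0}$ and $H_{\omega,s+1}$. Inside this slab, every $|\ell_{\omega,j}|$ is at most $(s+1)\rho$, so $|\beta_\omega|\lesssim\rho^s$.

Let $\sigma$ be the sum of the following measures on hyperplanes:

- the images of $|\pi|$ under $\omega\mapsto H_{\omega,j}$, for $0\le j\le s+1$;
- the motion-invariant measure restricted to hyperplanes meeting $2\mathbb B$, normalized so that each segment of length $1/4$ in $2\mathbb B$ is met by mass one.

Then $\sigma$ is absolutely continuous and $\|\sigma\|\lesssim1$. Write $\sigma[S]$ for the mass of the hyperplanes meeting a set $S$. Put
$$\varphi(r)=\min\{r,\rho\}^s,\qquad D(z,x)=\int_{H\cap[z,x]\ne\varnothing}\varphi(\operatorname{dist}(x,H))\,d\sigma(H).$$

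*Step 3: polynomial approximation.* Suppose that $S\subset2\mathbb B$ has nonempty interior and that $D(z,\cdot)\le\tau$ on $S$ for some $z$. We claim that, for some $p\in\Pi_s$ and a constant $C_2\ge1$,
$$|U-p|\le C_2\tau\quad\text{on }K=\operatorname{conv}S.\tag{B.5}$$

For $z\notin H$, the contribution of $H$ to $D(z,x)$ is a nondecreasing function of an affine function of $x$. Carathéodory's theorem therefore gives $D(z,\cdot)\le(d+1)\tau$ on $K$.

Choose $x_0,\dots,x_d\in S$ spanning a simplex whose volume is at least half the supremum of such volumes. By Cramer's rule, every affine function $\ell$ satisfies $\sup_K|\ell|\le2\sum_i|\ell(x_i)|$.

Call $\omega$ *exceptional* if $z\in\Sigma_\omega$ and $|\ell_{\omega,0}(x_i)|\ge(s+2)\rho$ for some $i$. In that case $[z,x_i]$ meets a boundary hyperplane of $\Sigma_\omega$ that is at distance at least $\rho$ from $x_i$. The exceptional set thus has $|\pi|$-measure at most $(d+1)\tau\rho^{-s}$, and it contributes $O(\tau)$ to $U$.

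For almost every other $\omega$, the function $\beta_\omega$ agrees near $z$ with a polynomial $p_\omega\in\Pi_s$, and
$$|\beta_\omega(x)-p_\omega(x)|\lesssim\sum_{j:\,H_{\omega,j}\cap[z,x]\ne\varnothing}|\ell_{\omega,j}(x)|^s.$$
Whenever $x\in K$ and the left side is nonzero, every $|\ell_{\omega,j}(x)|$ is $O(\rho)$. If $z\in\Sigma_\omega$, this holds because $\omega$ is not exceptional. If $z\notin\Sigma_\omega$, then $p_\omega=0$, which forces $x\in\Sigma_\omega$. We may thus replace each $s$-th power by $\varphi$. Integrating over the nonexceptional $\omega$ gives an error $O(D(z,x))$, proving (B.5).

*Step 4: two stopping radii.* Let $\lambda(x)=|U(x)|/C_3$. Here $C_3>5\cdot2^{s+1}C_2$ is a constant large enough that $\lambda\le h^s$ on $\mathbb B$; see (B.4). Let
$$G=\{x\in\mathbb B:\lambda(x)>\tau_0\}.$$
For $x\in G$, define $r_1=r_1(x)$ and $B_x=B(x,r_1)$ by
$$\varphi(r_1)\,\sigma[B_x]=\lambda(x).\tag{B.6}$$
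For a hyperplane $H$ meeting $B_x$, let $x_H\in B_x$ be the orthogonal projection of $x$ onto $H$. Define $r_2=r_2(x,H)$ and $B_{x,H}=B(x_H,r_2)\cap H$ by
$$\varphi(r_1+r_2)\,\sigma[B_{x,H}]=\lambda(x).\tag{B.7}$$
Each left side is continuous and strictly increasing in the radius being defined. It tends to zero with that radius and is at least $\rho^s\ge\lambda(x)$ at radius $1/4$. Hence $r_1,r_2\in(0,1/4]$ are well defined and continuous, and all these sets lie in $2\mathbb B$.

We claim that
$$D(z,y)\le2^{s+1}\lambda(x)\qquad(z\in B_{x,H},\ y\in B_x\cup B_{x,H}).\tag{B.8}$$
If $y\in B_x$, a hyperplane meeting $[z,y]$ meets either $[x_H,y]\subset B_x$ or $[z,x_H]\subset B_{x,H}$. Its distance from $y$ is at most $2r_1$ in the first case and at most $2(r_1+r_2)$ in the second. If $y\in B_{x,H}$, it meets $B_{x,H}$ and lies within $2r_2$ of $y$. Now use (B.6), (B.7), and $\varphi(2r)\le2^s\varphi(r)$.

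Fix $H$ and $z\in H$. Let $V(H,z)$ be the set of $x\in G$ for which $H$ meets $B_x$ and $z\in B_{x,H}$. Suppose that this set is nonempty, and let $\bar r_1,\bar r_2,\bar\lambda$ be the suprema of $r_1,r_2,\lambda$ over it. Then
$$\bar r_1\le C_1h,\qquad\bar r_1(\bar r_1+\bar r_2)\le C_1A.\tag{B.9}$$

To prove this, let $S$ be the union of $B_x\cup B_{x,H}$ over $x\in V(H,z)$, and let $K=\operatorname{conv}S$. By (B.8) and Step 3, $U$ is within $\tau=2^{s+1}C_2\bar\lambda$ of a polynomial on $K$. Also $|U|\le\tau_0\le\tau$ on $Y\cap K$, while $\sup_K|U|\ge C_3\bar\lambda>5\tau$. Thus Lemma B.1 applies. For any $x,x'\in V(H,z)$,
$$K-K\supset\tfrac12(B_x-B_x)+\tfrac12(B_{x',H}-B_{x',H}).$$
The right side contains an ellipsoid with one semi-axis $r_1(x)$ and all others equal to $r_1(x)+r_2(x',H)$. Taking suprema over $x$ and $x'$ independently gives (B.9).

*Step 5: double counting.* Call $(x,H,H')$ *admissible* if $x\in G$, $H$ meets $B_x$, and $H'\ne H$ meets $B_{x,H}$.

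First fix $x$. Applying (B.9) with $z=x_H$ gives
$$\varphi(r_1)\varphi(r_1+r_2)\lesssim\min\{A,h\rho\}^s.$$
By (B.6) and (B.7), the admissible pairs $(H,H')$ therefore have $\sigma\otimes\sigma$-measure
$$\int_{H\cap B_x\ne\varnothing}\frac{\lambda(x)}{\varphi(r_1+r_2)}\,d\sigma(H)\gtrsim\frac{\lambda(x)^2}{\min\{A,h\rho\}^s}.\tag{B.10}$$

Next fix distinct hyperplanes $H,H'$ with $F=H\cap H'\ne\varnothing$. Consider the admissible $x$ whose projection onto $F$ is a given point $z$. This $z$ is also the point of $F$ nearest to $x_H$. Since $F$ meets $B_{x,H}$, we have $z\in B_{x,H}$, that is, $x\in V(H,z)$. Hence
$$|x-x_H|<\bar r_1,\qquad|x_H-z|<\bar r_2.$$
In the two-dimensional plane normal to $F$ at $z$, these inequalities describe a rectangle of area $4\bar r_1\bar r_2\lesssim A$, by (B.9). Integrating over the projection of $\mathbb B$ onto $F$ shows that the admissible $x$ have volume $O(A)$.

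Fubini's theorem, (B.10), and $\|\sigma\|\lesssim1$ now give
$$\int_G\lambda^2\lesssim A\min\{A,h\rho\}^s.$$
On $G$, we have $|u|\lesssim\lambda$ by (B.4). On $\mathbb B\setminus G$, we have $|u|\lesssim\tau_0$, so (B.3) yields
$$\int_{\mathbb B\setminus G}u^2\lesssim\tau_0h^{s+1}\lesssim h^{2s+2}/\rho.$$
This proves (B.2). ∎

### C Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** For $c\in\mathbb B$, let
$$\Phi_c(v)=c+\tfrac1{16}T_cv,\qquad W_c=\Phi_c(\mathbb B).$$
Let $h_c,A_c$ be the quantities (B.1) for $Y=\Phi_c^{-1}(X)\cap4\mathbb B$, and put
$$M=\sup_{c\in\mathbb B}\gamma_c^{2s+1}\Psi(h_c,A_c).$$
If $E'\subset4\mathbb B\setminus Y$ is an ellipsoid, then $E=\Phi_c(E')$ is empty. Lemma 2.2(b) gives $\gamma(E)\asymp\gamma_c$ and $\alpha_j(E)\asymp a_j(E')$. Hence $M$ is bounded by a constant times the right side of (3.2). Moreover, $h_c\lesssim\Delta_1/\gamma_c$ and $A_c\lesssim\Delta_2/\gamma_c$. Since
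$$\Psi(h/\gamma,A/\gamma)\le\gamma^{-2s-1}\Psi(h,A)\qquad(0<\gamma\le1),$$
we also have $M\lesssim\Psi(\Delta_1,\Delta_2)$. It remains to prove $\mathcal R_s(X)^2\lesssim M$.

Define $\gamma_*$ by $\gamma_*^{2s+1}=2M/\Psi(h_0,h_0^2)$. If $\gamma_c\ge\gamma_*$, then $h_c\le h_0$, because $A_c\ge h_c^2$. We may assume that $\delta:=4\gamma_*^2\le1/(2s+2)$. Otherwise $M\gtrsim1$, and the embedding of $\mathcal V_s$ in $L_2$ suffices.

Let $u=\int\psi_\theta\,d\mu$ vanish on $X$. Atoms whose hyperplanes miss $\Phi_c(4\mathbb B)$ are polynomials there. Thus, on $4\mathbb B$, the function $u\circ\Phi_c$ has the form in Proposition B.1, with $\|\nu\|\le\int m(c,\theta)\,d|\mu|(\theta)$. That proposition, the Cauchy–Schwarz inequality, and Lemma A.2 give
$$\int_{\gamma_c\ge\gamma_*}\|u\circ\Phi_c\|_{L_2(\mathbb B)}^2\,dc\lesssim M\|\mu\|\iint\gamma_c^{-2s-1}m(c,\theta)^2\,dc\,d|\mu|(\theta)\lesssim M\|\mu\|^2.$$

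Suppose that $\gamma_x\ge2\gamma_*$. By Lemma 2.2(b), every $c\in x+\frac1{32}T_x\mathbb B$ satisfies $x\in W_c$, $\gamma_c\ge\gamma_*$, and $|W_c|\asymp|W_x|$. The left side above therefore dominates a constant times $\int_{\gamma_x\ge2\gamma_*}u^2\,dx$. This region contains $(1-\delta)\mathbb B$, and $\delta^{(2s+1)/2}\asymp M$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.2.** We first construct a smooth $\mathbb Z^{d-1}$-periodic function $g:\mathbb R^{d-1}\to[-1,1]$ that takes both values $\pm1$ on every closed segment of length $2\sqrt d$.

Let $W$ be the union of the spheres of radius $\sqrt d$ centered at the lattice points. Every such segment meets $W$, and none is contained in $W$. By periodicity and compactness, there is $\eta_0>0$ such that each segment contains a point at distance at least $\eta_0$ from $W$. Choose $g=1$ on $W$ and $g=-1$ where $\operatorname{dist}(\cdot,W)\ge\eta_0$.

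For a small constant $\eta>0$, put $a=\eta h$ and $b=\eta A/h$, so that $a\le b\le\eta$. Fix $\chi\in C_c^\infty(\frac12\mathbb B)$ with $\chi=1$ on $\frac14\mathbb B$. For $a\le\rho\le1$ and $x=(x_1,x')$, define
$$u(x)=\chi(x_1/\rho,x')\bigl[\cos(x_1/a)-g(x'/b)\bigr].$$

*The nodes.* An ellipsoid $E$ on which $u$ has no zero lies in $\frac12\mathbb B$, and the bracket has a strict constant sign on it. Therefore neither term of the bracket takes both values $\pm1$ on $E$. So the projection of $E$ onto the $x_1$-axis has length $O(a)$, and its projection onto the $x'$-variables has diameter $O(b)$. Thus
$$a_1(E)\lesssim a,\qquad a_d(E)\lesssim b.$$

Let $X$ be a finite $\varepsilon$-dense subset of $\{x\in\mathbb B:u(x)=0\}$, where $2\varepsilon=h^{2d}$, and let $E$ be empty for $X$. If $a_1(E)>2\varepsilon$, the concentric half of $E$ contains no zero of $u$. In that case
$$\gamma\alpha_1\cdots\alpha_k\lesssim ab^{k-1}=\eta^kh(A/h)^{k-1}.$$
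Otherwise, Lemma 2.2(a) bounds this product by $\sqrt{2\varepsilon}=h^d\le h(A/h)^{k-1}$. For small $\eta$, all the required bounds on $\Delta_k(X)$ follow.

*The norms.* Since $g$ is nonconstant, $\int_{[0,1]^{d-1}}(y-g)^2\gtrsim1$ uniformly in $y\in\mathbb R$. Integrating first in $x'$ gives $\|u\|_{L_2(\mathbb B)}^2\gtrsim\rho$.

A smooth partition of unity in $x_1$ at scale $a$ splits the cosine term into $O(\rho/a)$ bumps. By Lemma 2.1(a), each has norm $O(a^{-s})$, so this term has norm $O(\rho a^{-s-1})$.

The term containing $g$ has norm $O(b^{-1}\min\{\rho,b\}^{-s})$. To see this, expand $g$ in its rapidly convergent real Fourier series, and consider the summand with frequency $j\in\mathbb Z^{d-1}$ and unit coefficient. Put $b_j=b/(1+|j|)$.

- If $\rho\ge b_j$, Lemma 2.1(b) bounds its norm by $O(b_j^{-s-1})$.
- If $\rho<b_j$, partition at scale $b_j$ in the direction of $j$, using any direction in $x'$ when $j=0$. This gives $O(b_j^{-1})$ bumps, each of norm $O(\rho^{-s})$ by Lemma 2.1(a).

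Both bounds are $\lesssim(1+|j|)^{s+1}b^{-1}\min\{\rho,b\}^{-s}$, and summing over $j$ proves the assertion. Consequently,
$$\mathcal R_s(X)^2\gtrsim\frac{\rho}{\bigl(\rho a^{-s-1}+b^{-1}\min\{\rho,b\}^{-s}\bigr)^2}.$$

If $b^{s+2}\le a^{s+1}$, take $\rho=(a/b)^{s+1}\in[b,1]$. The right side is then comparable to $(ab)^{s+1}\asymp A^{s+1}$. Otherwise take $\rho=ab^{-1/(s+1)}\in[a,b]$. The right side is then comparable to
$$a^{2s+1}b^{1/(s+1)}\asymp h^{2s+1}(A/h)^{1/(s+1)}.$$
In either case $\mathcal R_s(X)^2\gtrsim\Psi(h,A)$. The last assertion of the theorem follows from (3.1). ∎

### D Construction of the Nodes

For $0<\varepsilon\le1$, $1\le i\le d$, and an integer $m\ge0$ with $2^m\varepsilon\le1$, consider the rectangular grid with spacing $2^{-m}\varepsilon$ in coordinate $i$ and $2^m\varepsilon$ in all other coordinates. Let $Y_\varepsilon$ be the union of these grids, intersected with $4\mathbb B$. Then
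$$\#Y_\varepsilon\lesssim\varepsilon^{-d}\sum_m2^{-m(d-2)}\lesssim\begin{cases}\varepsilon^{-2}\log(2/\varepsilon),&d=2,\\ \varepsilon^{-d},&d\ge3.\end{cases}\tag{D.1}$$

**Lemma D.1.** *Every ellipsoid $E\subset4\mathbb B$ with $a_1a_2\ge32d^2\varepsilon^2$ meets $Y_\varepsilon$.*

**Proof.** Let $c$ be the center of $E$, and let $H$ be the hyperplane through $c$ normal to a shortest axis. Choose $i$ such that the $i$-th component of the unit normal has modulus at least $d^{-1/2}$. Since $4d\varepsilon\le a_2\le4$, there is an allowed $m$ with
$$a_2/(8d)<2^m\varepsilon\le a_2/(4d).$$
Some line of the corresponding grid, parallel to the $i$-th axis, passes within $\sqrt d\,2^m\varepsilon/2$ of $c$. It meets $H$ within distance $a_2/8$ of $c$. Along this line, the grid spacing is $2^{-m}\varepsilon<8d\varepsilon^2/a_2\le a_1/4$. The grid point nearest to the intersection therefore lies in $E$. ∎

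**Proof of Corollary 3.1.** Fix $0<r\le1/2$. Choose a maximal set of points $c_i$ with $\gamma_{c_i}\ge r$ such that the sets $\Phi_{c_i}(\frac15\mathbb B)$ are disjoint. If $\Phi_x(\frac15\mathbb B)$ meets $\Phi_{c_i}(\frac15\mathbb B)$, Lemma 2.2(b) gives $T_x\mathbb B\subset3T_{c_i}\mathbb B$, and hence $x\in W_{c_i}$. The sets $W_{c_i}$ therefore cover $\{x:\gamma_x\ge r\}$. Put
$$X=\bigcup_i\Phi_{c_i}(Y_{\varepsilon_i}),\qquad\varepsilon_i=(r/\gamma_{c_i})^{(2s+1)/(2s+2)}.$$

Let $E$ be empty. If $\gamma(E)<r$, its contribution to (3.2) is at most $r^{2s+1}$. Otherwise its center lies in some $W_{c_i}$. By Lemma 2.2, the concentric copy of $E$ scaled by $1/16$ lies in $\Phi_{c_i}(4\mathbb B)$. Lemma D.1 then gives $\alpha_1\alpha_2\lesssim\varepsilon_i^2$, and the contribution is again $O(r^{2s+1})$. Hence
$$\mathcal R_s(X)\lesssim r^{s+1/2}.$$

The shell $\{x:\gamma_x\asymp2^{-j}\}$ has volume $O(2^{-2j})$, and $|W_c|\asymp\gamma_c^{d+1}$. So this shell contains $O(2^{j(d-1)})$ of the centers. By (D.1),
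$$\#X\lesssim r^{-d(2s+1)/(2s+2)}\sum_{0\le j\le\log_2(1/r)}2^{j(d/(2s+2)-1)},$$
with an additional factor $\log(1/r)$ when $d=2$. The sum is bounded for $d<2s+2$ and logarithmic for $d=2s+2$. For $d>2s+2$, the whole right side is $O(r^{1-d})$. Solving for $r$ in terms of $n$ proves the upper bounds for large $n$. For bounded $n$, take $X=\varnothing$.

Now let $X$ be any set of at most $n$ nodes. It misses a ball of radius $\asymp n^{-1/d}$ in $\mathbb B$, so (3.3) gives $\mathcal R_s(X)\gtrsim n^{-1/2-s/d}$. It also misses one of $n+1$ disjoint caps of height $\asymp n^{-2/(d-1)}$. By (2.1), the atom supported on that cap gives $\mathcal R_s(X)\gtrsim n^{-(2s+1)/(2d-2)}$. ∎

### E Table of Notation

| Notation | Meaning | Defined in |
|---|---|---|
| $h_X$ | Euclidean fill distance | Section 1 |
| $\Psi(h,A)$ | Sharp bound for the squared error | (1.2) |
| $\mathcal V_s,\ \psi_\theta,\ w_s$ | Weighted space, atom, weight | Section 2.1 |
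| $\mathcal R_s(X)$ | Worst-case error for zero data | (2.2) |
| $\gamma_c,\ T_c$ | Boundary scale and scaling map | Section 2.3 |
| $a_j,\ \alpha_j$ | Euclidean and normalized semi-axes | Section 2.3 |
| $\Delta_k(X)$ | Parameters of the empty ellipsoids | (2.3) |
| $\Phi_c,\ W_c$ | Local coordinates and local ellipsoid | Appendix C |
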